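# EXHAUSTIVE MULTIFOLD CROSS VALIDATION IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

The delete-$d$ cross validation criterion averages over all $\binom nd$ splits of the data, and its cost is generally taken to be exponential when $d$ is proportional to $n$. We show that for least squares with a fixed number $k$ of covariates it can be evaluated deterministically, for every design, in time nearly linear in $n$ and polynomial in the number of digits of input and output. With $O(\log n)$ digits, the time remains polynomial for $k=O(\log n/\log\log n)$. Under the exponential time hypothesis, the exponent in our bound has the right order, and polynomial time is impossible once $k/\log n\to\infty$. Nearly linear time is also attained for smooth strongly convex fits such as penalized logistic regression. For shrinkage estimators of a mean we prove a dichotomy: analytic rules are easy, and all other continuous semialgebraic rules, including the lasso, are #P-hard.

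*Key words and phrases.* Computational complexity, leave-$p$-out, least squares, model selection, multifold cross validation, Shapley value.

**1. Introduction.** Cross validation judges a model by fitting it to some observations and predicting the others. The answer depends on which observations are held out, and the multifold criterion of Geisser (1975) removes this dependence by holding out every subset of size $d$ in turn. In linear regression a large $d$ is desirable. Zhang (1993) found that the chance of overfitting decreases as $d/n$ increases, and Shao (1993) obtained consistency when $d/n\to1$. But when $d/n$ is a fixed fraction there are exponentially many subsets. Zhang concluded that the criterion has exponential complexity and turned to substitutes, among them the repeated learning-testing (RLT) method of Burman (1989), which averages over $N$ random splits.

The same view has prevailed since; see Arlot and Celisse (2010). The known exceptions have special structure. They include histogram, kernel and projection density estimators [Celisse and Robin (2008), Celisse (2014)] and nearest neighbor rules [Mullin and Sukthankar (2000)]. For regression, updating formulas reduce the cost of each split but not the number of splits; see Cao and Stringer (2026) for a recent example. Some subset averages have closed forms if the uniform weights are replaced by determinants [Dereziński and Warmuth (2018)]. Closest in aim to this paper is the work of Bertsimas and Sturt (2020) on the complexity and deterministic approximation of exact bootstrap quantiles. We ask what the exhaustive criterion really costs.

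Let $(x_i,y_i)\in\mathbb Z^k\times\mathbb Z$, $i=1,\dots,n$, have entries at most $2^L$ in absolute value. Data recorded to finitely many digits take this form after scaling. Let $1\le d<n$, $m=n-d$ and $\lambda=d/n$. For $T\subset\{1,\dots,n\}$ put

$$A_T=\sum_{i\in T}x_ix_i^t,\qquad c_T=\sum_{i\in T}x_iy_i,\qquad \hat\beta_T=A_T^+c_T .$$

Thus $\hat\beta_T$ is the least squares estimate, of minimum norm if it is not unique. The criterion is

$$\mathrm{MCV}=\mathbf E\,\mathrm{err}(T),\qquad \mathrm{err}(T)=\frac1d\sum_{i\notin T}(y_i-x_i^t\hat\beta_T)^2, \tag{1.1}$$

where $T$ is uniform over the subsets of size $m$. The data are fixed throughout, and nothing is assumed about them.

Enumeration takes $\binom nd$ fits. Tabulating the possible values of $(A_T,c_T)$ takes time $(n2^L)^{O(k^2)}$, which is exponential in the number of digits. Our main result is that (1.1) can be computed with error at most $2^{-b}$ in

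$$n\Big[\frac nm\,(k+L+b+\log n)\Big]^{O(k)} \tag{1.2}$$

bit operations. For fixed $k$ and $\lambda$, this is the cost of a single regression up to a polynomial in $L$, $b$ and $\log n$.

Section 2 proves (1.2). Section 3 gives lower bounds on the dependence on $k$. Section 4 treats fitting methods other than least squares, and Section 5 compares the results with random splitting.

**2. Basic results.** The plan is to replace $\mathrm{err}(T)$ by a polynomial in sums over $T$ and to average the polynomial exactly. There are two obstacles. General polynomials in $A_T$ would put $k^2$ in the exponent, and the matrices $A_T$ may be nearly singular in many different directions. Lemmas 1 and 2 deal with the first, and Lemmas 3 and 4 with the second. Inequalities between symmetric matrices refer to the positive semidefinite order.

Call a vector $F$ of $W$ polynomials of degree at most $D$ a *shift system* of width $W$ and degree $D$ if there are matrices $S(v)$ with

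$$F(u+v)=S(v)F(u)\qquad\text{for all }u,v .$$

We use three examples.

(a) The monomials of degree at most $D$ in $k$ variables. Here $W\le(D+1)^k$.

(b) All minors of an $r\times r$ matrix, including the empty minor 1. Here $W\le4^r$. The shift is given by the expansion $\det(A+A')=\sum_{|I|=|J|}\pm\det A_{I,J}\det A'_{I^c,J^c}$.

(c) For a $k\times k$ matrix $A$, the coefficients of $(\sum_{a=1}^4\xi_a^tA\xi_a)^j$, $0\le j\le D$, regarded as polynomials in $\xi_1,\dots,\xi_4\in\mathbb R^k$. Here $W\le(2D+1)^{4k}$. The shift is given by the binomial theorem.

A tensor product of such systems, each applied to some coordinates of a common argument, is again a shift system. Widths multiply and degrees add. For all these systems, $F(v)$ and $S(v)$ can be computed in $(WD)^{O(1)}$ operations. The use of small spaces of polynomials in this way has precedents in Barvinok (1996) and Brand and Pratt (2021).

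LEMMA 1. *Let $F$ be one of these systems. Let $I_0,I_1$ be disjoint sets of indices, and let $\mathcal C$ be the event $\{I_1\subset T,\ I_0\cap T=\emptyset\}$. Given $v_0,\dots,v_n$, the vector*

$$\mathbf E\Big[1_{\mathcal C}\,F\Big(v_0+\sum_{i\in T}v_i\Big)\Big]$$

*can be computed exactly in $n(WD)^{O(1)}$ arithmetic operations.*

PROOF. Put $u=v_0+\sum_{I_1}v_i$. Let $\Delta_iF(u)=F(u+v_i)-F(u)$ and $\Delta_J=\prod_{i\in J}\Delta_i$. On $\mathcal C$,

$$F\Big(v_0+\sum_{i\in T}v_i\Big)=\sum_{J\subset T\setminus I_1}\Delta_JF(u),$$

and the terms with $|J|>D$ vanish. If $J$ is disjoint from $I_0\cup I_1$ and $|J|=j$, then, in falling factorial notation,

$$\mathbf P(\mathcal C,\ J\subset T)=\pi_j=\frac{(m)_{|I_1|+j}\,(d)_{|I_0|}}{(n)_{|I_0|+|I_1|+j}} .$$

The expectation is therefore $\sum_{j\le D}\pi_j\sum_{|J|=j}\Delta_JF(u)$. The inner sum is the coefficient of $t^j$ in

$$\prod_{i\notin I_0\cup I_1}\big[I+t(S(v_i)-I)\big]\,F(u).$$

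Apply the factors one at a time, discarding powers of $t$ above $D$. □

Each intermediate coefficient is a signed sum of at most $(2n)^D$ values of $F$. Hence, when the $v_i$ have a common denominator, all numbers have length polynomial in $D$, $k$, $\log n$, $|I_0|+|I_1|$ and the length of the inputs.

LEMMA 2. *Let $V$ be a rational positive definite $k\times k$ matrix, let $\kappa,B\ge1$, and put $D=\lceil2\kappa(B+2k)\rceil$. There is a linear combination $p_V$ of the entries of system* (c) *such that*

$$0\le p_V(M)(\det M)^2\le1\quad\text{if }0<M\le V,$$

$$p_V(M)(\det M)^2\ge1-2^{-B}\quad\text{if }V/\kappa\le M\le V .$$

*Its coefficients are rational and can be computed in $D^{O(k)}$ operations.*

PROOF. Let $\xi_1,\dots,\xi_4$ be independent $N(0,V^{-1})$ vectors, and define

$$q=\frac12\sum_{a=1}^4\xi_a^t(V-M)\xi_a,\qquad p_V(M)=(\det V)^{-2}\sum_{j=0}^D\frac{\mathbf E_\xi q^j}{j!}.$$

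This has the stated form by the binomial theorem. The required Gaussian moments are rational and are obtained recursively by integration by parts.

Suppose that $0<M\le V$. Then $q\ge0$, and the eigenvalues $\mu_j$ of $I-V^{-1}M$ lie in $[0,1)$. Whenever $u\max\mu_j<1$,

$$\mathbf E_\xi e^{uq}=\prod_{j=1}^k(1-u\mu_j)^{-2}.$$

At $u=1$ this equals $(\det V/\det M)^2$, which proves the first assertion.

If also $M\ge V/\kappa$, take $u=1+1/(2\kappa)$. Then $1-u\mu_j\ge(1-\mu_j)/2$, and so

$$\sum_{j>D}\frac{\mathbf E_\xi q^j}{j!}\le u^{-D}4^k\Big(\frac{\det V}{\det M}\Big)^2 .$$

Since $u^{2\kappa}\ge2$, we have $u^{-D}4^k\le2^{-B}$. □

The next lemma divides the subsets of $h$ observations into a small number of classes, within each of which the Gram matrices are comparable. The bounds do not depend on the observations.

LEMMA 3. *Let $G$ be positive definite and let $H$ be a set of $h$ indices. The subsets $J$ of $H$ can be partitioned into at most $(h+1)^{2k}$ classes of the form $\{J:I_1\subset J,\ I_0\cap J=\emptyset\}$, on each of which*

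$$G+A_{I_1}\le G+A_J\le(1+h^2)(G+A_{I_1}). \tag{2.1}$$

*The classes can be listed with $(hk+2)^{O(1)}$ rational operations per class.*

PROOF. By a change of coordinates we may take $G=I$. The algorithm needs only the inner products $x_i^tG^{-1}x_j$. We build a decision tree whose queries ask whether $i\in J$. The indices found present form $I_1$, and those found absent form $I_0$.

The first phase follows the pivoting rule of Businger and Golub (1965). Query the unqueried index whose vector is farthest from the span of the vectors found present. Repeat until every unqueried vector lies in that span. At most $k$ answers are positive. Let $\rho_1\ge\rho_2\ge\cdots$ be the corresponding distances and $e_1,e_2,\dots$ the Gram–Schmidt directions. Complete these to an orthonormal basis, with $\rho_j=0$ for the added directions.

Put $\Pi=\prod_j\max(1,\rho_j^2)$. Every vector not yet found absent satisfies $|x_i^te_j|\le\rho_j$ for all $j$. By Hadamard's inequality, every $J$ consistent with the answers has

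$$\det(I+A_J)\le\prod_j(1+h\rho_j^2)\le(h+1)^k\,\Pi . \tag{2.2}$$

On the other hand, $\det(I+A_{I_1})$ is the sum of the principal minors of $(x_i^tx_j)_{i,j\in I_1}$. The leading minors are $\rho_1^2\cdots\rho_j^2$, so $\det(I+A_{I_1})\ge\Pi$.

In the second phase, query any unqueried $i$ with $x_i^t(I+A_{I_1})^{-1}x_i>h$, updating $I_1$ as before, until none is left. Each positive answer multiplies $\det(I+A_{I_1})$ by more than $h+1$. By (2.2), there are at most $k$ such answers.

At a leaf, every unqueried index has $x_ix_i^t\le h(I+A_{I_1})$, which gives (2.1). A leaf is determined by $I_1$, and $|I_1|\le2k$. Thus there are at most $(h+1)^{2k}$ leaves. □

Applying Lemma 3 to the whole sample would give time $n^{O(k)}$. To obtain nearly linear time we apply it only to a few influential observations. These are found by iterated outlier removal, as in Dunagan and Vempala (2004). Set

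$$\tau=\frac mn,\quad U=n(k+1)4^L,\quad B=b+4+4k\lceil\log_2U\rceil,\quad\eta=2^{-B},\quad t=\Big\lceil\frac{16(B+k)}{\tau}\Big\rceil .$$

We use the matrix Chernoff bound for sampling without replacement [Tropp (2011), Theorem 2.2] in the following form. If $0\le W_i\le wI$ are $k\times k$ matrices with $\sum_{i=1}^nW_i=I$, then $\sum_{i\in T}W_i\ge(\tau/2)I$ with probability at least $1-ke^{-\tau/(8w)}$.

LEMMA 4. *In $O(tkB)$ passes through the data one can find a set $H$ with $|H|\le2tkB$ such that, with $G=\eta I+A_{H^c}$,*

$$\mathbf P\big(\eta I+A_{T\setminus H}\ge(\tau/2)G\big)\ge1-2^{-B}. \tag{2.3}$$

PROOF. If $t\ge n$, let $H$ contain all the indices. Otherwise start with $H=\emptyset$. While some $i\notin H$ has $x_i^tG^{-1}x_i>1/t$, move it to $H$ and update $G$. Each step multiplies $\det G$ by less than $1-1/t$. Since $\eta^k\le\det G\le(2U)^k$, there are at most $tk\ln(2U/\eta)\le2tkB$ steps.

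At the end, the matrices

$$W_i=G^{-1/2}\big(n^{-1}\eta I+1_{\{i\notin H\}}x_ix_i^t\big)G^{-1/2}$$

sum to $I$ and have norm at most $2/t$. The Chernoff bound gives (2.3), because $ke^{-\tau t/16}\le2^{-B}$. □

We can now prove the main result.

THEOREM 1. *Let $\ell=(n/m)(k+L+b+\log n)$, where $L,b\ge1$. There is a deterministic algorithm that computes* (1.1) *with error at most $2^{-b}$ in $n\ell^{O(k)}$ bit operations, for all data and all $d$. The constant in the exponent is absolute.*

PROOF. We first pass to a ridge estimate. Let $M_T=\eta I+A_T$, and let $\mathrm{err}_\eta(T)$ be the validation error of $M_T^{-1}c_T$. We have $\|A_T\|,\|c_T\|\le U$. The product of the nonzero eigenvalues of $A_T$ is a positive integer, so each is at least $U^{1-k}$. Since $c_T$ lies in the range of $A_T$, both estimates have norm at most $U^k$, and they differ by at most $\eta U^{2k-1}$. Both residual vectors therefore have norm at most $\sqrt{2U}\,U^k$, and

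$$\mathrm{err}(T),\ \mathrm{err}_\eta(T)\le U^{4k},\qquad|\mathrm{err}(T)-\mathrm{err}_\eta(T)|\le3\eta U^{3k}. \tag{2.4}$$

Next we separate the numerator from the denominator. Let $z_i=(x_i^t,y_i)^t$, $v_i=z_iz_i^t$, $v_0=\operatorname{diag}(\eta I,0)$ and $Z_T=v_0+\sum_Tv_i$. The upper left block of $Z_T$ is $M_T$. By Cramer's rule, the entries of

$$w_T=\det M_T\cdot\begin{pmatrix}-M_T^{-1}c_T\\1\end{pmatrix}$$

are minors of $Z_T$ up to sign. Moreover,

$$\mathrm{err}_\eta(T)=\frac{R_T}{(\det M_T)^2},\qquad R_T=\frac1d\,w_T^t\Big(\sum_{i=0}^nv_i-Z_T\Big)w_T\ge0 .$$

Thus $R_T$ is a fixed linear combination of products of three minors of $Z_T$.

Take $H$ and $G$ from Lemma 4, put $h=|H|$, and classify $T$ by applying Lemma 3 to $T\cap H$. For a given class, let

$$V=(1+h^2)(G+A_{I_1}),\qquad\kappa=2(1+h^2)/\tau .$$

Throughout the class, $M_T\le G+A_{T\cap H}\le V$. On the event in (2.3), we also have $M_T\ge(\tau/2)G+A_{I_1}\ge V/\kappa$.

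Define $\widetilde{\mathrm{err}}(T)=R_T\,p_V(M_T)$, using the matrix $V$ of the class containing $T$. By Lemma 2, this always lies between $0$ and $\mathrm{err}_\eta(T)$. Outside an event of probability at most $2^{-B}$, it is at least $(1-2^{-B})\mathrm{err}_\eta(T)$. Hence (2.4) gives

$$|\mathrm{MCV}-\mathbf E\,\widetilde{\mathrm{err}}(T)|\le3\eta U^{3k}+2^{1-B}U^{4k}<2^{-b}.$$

On each class, $\widetilde{\mathrm{err}}$ is a known linear combination of the entries of a shift system evaluated at $Z_T$. The system is the tensor product of three copies of (b) and one of (c), and has width at most $64^{k+1}(2D+1)^{4k}$. Lemma 1 computes the contribution of the class exactly.

Finally, $B$, $t$, $h$, $\kappa$ and $D$ are all $\ell^{O(1)}$. So the number of classes, the width and the lengths of all numbers are $\ell^{O(k)}$. The total cost is $n\ell^{O(k)}$. □

COROLLARY 1. *Suppose that $\lambda$ is bounded away from 1 and $L,b=O(\log n)$. Then* MCV *is computable in time $n^{1+o(1)}$ if $k=o(\log n/\log\log n)$, and in polynomial time if $k=O(\log n/\log\log n)$.*

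The method also applies to a problem in data valuation. Let $u(T)$ be the squared error of $\hat\beta_T$ on a fixed test set of at most $n$ observations with entries bounded by $2^L$. The Shapley value of observation $i$ is the mean change in $u$ when $i$ arrives, the observations arriving in random order [Ghorbani and Zou (2019)]. Jia et al. (2019) gave a polynomial algorithm for the corresponding nearest neighbor problem.

COROLLARY 2. *For least squares with $k\le n$, all Shapley values can be computed with error at most $2^{-b}$ in time $(n+L+b)^{O(k)}$.*

PROOF. The proof of Theorem 1 is unchanged if the matrix in $R_T$ is replaced by the Gram matrix of the test set. We can therefore compute the mean $u_m$ of $u(T)$ over $|T|=m$, and the same mean $u_m^{-i}$ for the data without $i$. The extreme values of $m$ need at most one fit. The Shapley value is

$$\frac1n\sum_{m=1}^n\Big[\frac{nu_m-(n-m)u_m^{-i}}m-u_{m-1}^{-i}\Big],$$

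so $O(\log n)$ extra digits suffice. □

**3. The criterion with many covariates.** We now show that the dependence on $k$ cannot be improved much, even if a crude approximation is acceptable. The exponential time hypothesis (ETH) states that, for some $\varepsilon>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\varepsilon v})$.

We use the problem of deciding whether a system of equations $u_a+u_b+u_c=1$ has a solution in zeros and ones. It is NP-complete [Schaefer (1978)], and the standard reduction from 3-SAT has linear size. By the sparsification lemma of Impagliazzo, Paturi and Zane (2001), ETH therefore gives an $\varepsilon_0>0$ such that instances with at most $v$ variables and $v$ equations cannot be solved in time $O(2^{\varepsilon_0v})$.

THEOREM 2. *Fix a rational $\lambda\in(0,1)$ and let $d=\lambda n$. Consider approximating* MCV *either within a factor of 2 or with error at most 1.*

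(i) *The problem is NP-hard, even for data with entries in $\{0,\pm1,\pm2\}$.*

(ii) *Under ETH there is a $c>0$ such that, for each sufficiently large fixed $k$, it cannot be solved in time $O((n+L)^{ck})$.*

(iii) *Under ETH, if $\omega(n)\to\infty$, it cannot be solved in polynomial time for data with $k\le\omega(n)\log n$ and entries at most $n$ in absolute value.*

The construction makes MCV detect the largest consistent subsystem of a set of linear equations, a problem studied by Amaldi and Kann (1995).

PROOF. Let $C$ be an $r\times p$ integer matrix, $g$ an integer vector, and $S_1,\dots,S_p$ sets of at least two integers each. Consider the question

$$\text{is there a }u\in S_1\times\dots\times S_p\text{ with }Cu=g\,? \tag{3.1}$$

Put $s=\sum|S_j|$. Introduce a variable $u_0$. The *main forms* are the $r$ coordinates of $Cu-gu_0$ and the $s$ forms $u_j-au_0$, $a\in S_j$. Let $\Delta\ge1$ bound the absolute values of all minors of their coefficient matrix. Let $z\ge\max(r,s,\log_2\Delta)$ be a sufficiently large integer.

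*The data.* Choose $n$ with $\lambda n$ an integer and $z^6\le n\le2^z$. Put $R=C_1z$. Choose integers $K\ge2$ and $t\ge1$ such that $\Lambda=K^t$ satisfies $C_2z^2\le\log_2\Lambda\le2C_2z^2$. The integers $C_1,C_2$ depend only on $\lambda$ and are fixed below.

The regression coefficients are $(u_0,\dots,u_p,w_1,\dots,w_t)$, so $k=p+t+1$. Write $w_0=u_0$. We identify a row of the design with a linear form.

- The *optional* rows are $u_j-au_0$, $a\in S_j$. Each has response 0 and occurs $R$ times.
- The *permanent* rows are the coordinates of $Cu-gu_0$ and the forms $w_{j-1}-Kw_j$, $1\le j\le t$, all with response 0, together with $w_t$, which has response 1. They share the other $n-Rs$ observations as evenly as possible.

Let $\mathcal E$ be the event that $T$ contains a copy of every permanent row. There are $O(z^2)$ such rows, each with $\Omega(z^4)$ copies, so $\mathbf P(\mathcal E^c)=2^{-\Omega(z^4)}$. By (2.4), $\mathrm{err}(T)\le2^{O(z^3)}$. Thus $\mathcal E^c$ contributes at most 1 to MCV.

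*The error on one split.* Let $T\in\mathcal E$. Call $T$ *consistent* if the main forms represented in $T$ have a common real zero with $u_0=1$.

If $T$ is consistent, the training data can be fitted exactly, so the fitted $u_0$ equals $\Lambda$. Since $|S_1|\ge2$, some optional row has residual at least $\Lambda/2$ in absolute value. That row is not in $T$, and hence

$$\mathrm{err}(T)\ge\Lambda^2/(4n). \tag{3.2}$$

For upper bounds, comparison with the zero fit shows that all training residuals are at most $\sqrt n$ in absolute value. If $T$ is not consistent, $u_0$ is a linear combination of at most $p+1$ main forms in $T$. By Cramer's rule the coefficients can be taken to be at most $\Delta$ in absolute value. The fitted value then satisfies $|u_0|\le2p\Delta\sqrt n$.

In either case, the fitted $(u_1,\dots,u_p)$ has least norm among the vectors that, with $u_0$ held fixed, give the same values to the main forms in $T$. Comparison with a basic solution bounds this norm by $p^{3/2}\Delta(\sqrt n+\Delta|u_0|)$. The only rows not represented in $T$ are optional. With $\Gamma=5p^3\Delta^3\sqrt n=2^{O(z)}$, it follows that

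$$\mathrm{err}(T)\le\begin{cases}\Gamma^2\Lambda^2,&T\text{ consistent},\\ \Gamma^2,&\text{otherwise}.\end{cases} \tag{3.3}$$

*The average.* Let $\pi$ be the probability that $R(s-p)$ given observations are all deleted. Since $Rs\le d/2$, we have $\pi\ge(\lambda/2)^{Rs}$. Put $\mu=\Lambda^2\pi/(8n)$.

Suppose that (3.1) has a solution. If all copies of the $s-p$ optional rows that it violates are deleted and $\mathcal E$ occurs, then $T$ is consistent. This has probability at least $\pi/2$, so $\mathrm{MCV}\ge\mu$ by (3.2).

Suppose that (3.1) has no solution. A consistent $T$ contains at most one distinct optional row for each $j$, and cannot contain one for every $j$. So at least $s-p+1$ optional rows are wholly deleted, an event of probability at most $2^s\lambda^R\pi$. By (3.3),

$$\mathrm{MCV}\le1+\Gamma^2+8n\Gamma^22^s\lambda^R\mu .$$

Choosing first $C_1$ and then $C_2$ large makes the right side at most $2^{-z}\mu$; in particular, $\mu\ge2^z$. Either kind of approximation therefore decides (3.1).

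*The three assertions.* Take a system of equations $u_a+u_b+u_c=1$ of size $v$, in which every variable occurs. It is an instance of (3.1) with $S_j=\{0,1\}$. The main forms have norm at most 2, so Hadamard's inequality allows $\Delta=2^{v+1}$ and $z=2v$. Taking $K=2$ and $n\asymp z^6$ proves (i).

For (iii), fix a small $\varepsilon>0$ and take $K=n\asymp2^{\varepsilon v}$. Then $k=O(\varepsilon^{-2}\log n)$, which is at most $\omega(n)\log n$ for large $v$. A polynomial algorithm would solve the system in time $2^{O(\varepsilon v)}$, contrary to ETH.

For (ii), we group variables as in Pătraşcu and Williams (2010). Multiply the $i$th equation by $4^i$ and add. This gives one equivalent subset sum equation with coefficients of length $O(v)$. Divide its terms into $p$ nearly equal groups, where $p$ is fixed, and let $S_j$ be the set of subset sums of group $j$. We obtain (3.1) with $C=(1,\dots,1)$ and $z=O(2^{v/p})$. Take $t=1$ and $n\asymp z^6$. Then $k=p+2$ and $n+L=O(2^{6v/p})$. For small $c$ and large $p$, running time $O((n+L)^{ck})$ contradicts ETH. □

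**4. The criterion for other fitting methods.** Theorem 1 uses an explicit formula for the estimate. Logistic regression has no such formula, and its estimate is not determined by a fixed list of sample moments. Nevertheless, smoothness and strong convexity are enough.

Let $Q=[-1,1]^k$. Let $f_i$ and $g_i$ be the training and validation losses of observation $i$, and define

$$f_T=\frac1m\sum_{i\in T}f_i,\qquad g_T=\frac1d\sum_{i\notin T}g_i,\qquad\mathrm{MCV}=\mathbf E\,g_T(\theta_T),$$

where $\theta_T$ minimizes $f_T$ on $Q$. We begin with polynomial losses, whose degree may grow. Put $\ell=k+q+L+b+\gamma^{-1}+\log n$, with $q$ and $\gamma$ as follows.

ASSUMPTION A. The $f_i$ and $g_i$ are polynomials of degree at most $q$, with coefficients in $2^{-L}\mathbb Z$, and are bounded by 1 in absolute value on $Q$.

ASSUMPTION B. For a given $\gamma\in(0,1]$, we have $\nabla^2f_T\ge\gamma I$ on $Q$ and $\theta_T\in[-\frac12,\frac12]^k$, except for a fraction at most $4^{-b}\ell^{-C_0k}$ of the sets $T$. Here $C_0$ is a sufficiently large absolute constant.

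THEOREM 3. *Under Assumptions* A *and* B, MCV *can be computed deterministically with error at most $2^{-b}$ in $n\ell^{O(k)}$ bit operations.*

The proof combines the change of variables behind the Kac–Rice formula [Kac (1943)] with Richardson extrapolation.

PROOF. Fix a nonexceptional $T$ and let $\psi=\nabla f_T$. This map is injective on $Q$ and vanishes at $\theta_T$. Define $G=g_T\circ\psi^{-1}$ on $\psi(Q)$ and $G=0$ elsewhere in $\mathbb R^k$. The quantity to be averaged is $G(0)$.

By Markov's inequality for polynomials, the partial derivatives of order $j$ of $f_T$ and $g_T$ are bounded by $q^{2j}$ on $Q$. By Taylor's formula, they are bounded by $eq^{2j}$ at $\theta_T+\zeta$ for complex $\zeta$ with $\|\zeta\|_1\le q^{-2}$. Put

$$\rho=\gamma/(6k^2q^6),\qquad r=\gamma\rho/2,\qquad J=\nabla^2f_T(\theta_T).$$

For $\|\zeta\|\le\rho$, the Hessian at $\theta_T+\zeta$ differs from $J$ by at most $ek^{3/2}q^6\rho\le\gamma/2$ in norm. Hence, for complex $u$ with $\|u\|\le r$, the map

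$$\zeta\mapsto\zeta-J^{-1}\big(\psi(\theta_T+\zeta)-u\big)$$

sends the ball $\|\zeta\|\le\rho$ into itself and contracts by a factor $1/2$. Its fixed point is holomorphic in $u$ and real for real $u$. Thus $G$ extends holomorphically to $\|u\|<r$, with $|G|\le e$ there.

By Cauchy's estimate, the homogeneous Taylor term of degree $j$ is bounded by $e(\|u\|/r)^j$. Let $p=b+4$, and let $P$ be the Taylor polynomial of $G$ of degree $2p-1$. Then

$$|G(u)-P(u)|\le7(2\|u\|/r)^{2p}\qquad\text{for all }u\in\mathbb R^k. \tag{4.1}$$

For $\|u\|\le r/2$ this follows by summing the tail of the series. For $\|u\|>r/2$ it follows from $|G|\le1$ and the bounds on the terms of $P$.

Let $\varphi_v$ be the $N(0,vI)$ density, and put

$$v=\frac{r^2}{16p(k+2p)},\qquad K=\sum_{j=1}^p(-1)^{j-1}\binom pj\varphi_{jv}.$$

The integral $\int P\varphi_s$ is a polynomial in $s$ of degree less than $p$, with constant term $G(0)$. Its $p$th difference vanishes, so $\int PK=G(0)$. Also $\int\|u\|^{2p}\varphi_s\le s^p(k+2p)^p$. Therefore (4.1) gives $|\int GK-G(0)|\le7\cdot2^{-p}$. After a change of variables,

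$$\Big|g_T(\theta_T)-\int_Qg_T(\theta)\,K(\nabla f_T(\theta))\det\nabla^2f_T(\theta)\,d\theta\Big|\le2^{-b-1}. \tag{4.2}$$

The minimizer no longer appears in the integral, and $K$ does not depend on $T$.

For every $T$, the gradient takes values in $[-q^2,q^2]^k$. Truncate the exponential series and round the coefficients to obtain a rational polynomial $\tilde K$ of degree $\ell^{O(1)}$ that is within $2^{-b-2}(2q^2)^{-k}$ of $K$ on this cube. Replacing $K$ by $\tilde K$ adds at most $2^{-b-2}$ to the error in (4.2). For an exceptional $T$, the integral is bounded by

$$2^k(2^pv^{-k/2}+1)(kq^4)^k\le2^b\ell^{O(k)}.$$

By Assumption B, these sets add at most $2^{-b-2}$ to the mean error.

The new integrand is a linear combination of the entries of a shift system evaluated at $\sum_T(g_i,\nabla f_i,\nabla^2f_i)$. We use (a) for the first two components and (b) for the third, so the width is $\ell^{O(k)}$. Apply Lemma 1 with $I_0=I_1=\emptyset$, carrying out the arithmetic on polynomials in $\theta$. These have degree $\ell^{O(1)}$ and hence $\ell^{O(k)}$ coefficients. Finally, integrate the resulting polynomial exactly over $Q$. □

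COROLLARY 3. *Let $\|x_i\|\le1$, with entries in $2^{-L}\mathbb Z$, and let $y_i=\pm1$. Fit by minimizing the mean logistic loss plus $\alpha\|\beta\|^2/2$, where $\alpha\in(0,1]\cap2^{-L}\mathbb Z$, and validate by the logistic loss. For every $d$,* MCV *is computable with error at most $2^{-b}$ in time $n(k+L+b+\alpha^{-1}+\log n)^{O(k)}$.*

PROOF. Every fitted vector has norm at most $1/\alpha$. Put $\beta=4\theta/\alpha$. The function $\log(1+e^{-t})$ is analytic for $|\operatorname{Im}t|<\pi$. On $|t|\le4\sqrt k/\alpha$, Chebyshev interpolation therefore approximates it and its first two derivatives within $\varepsilon=\alpha2^{-b-4}$, with degree and coefficient length polynomial in $k$, $b$ and $1/\alpha$.

The approximate objective is $(\alpha/2)$-strongly convex in $\beta$ on the box, and its minimizer is within $2\varepsilon/\alpha$ of the true one. The validation loss thus changes by less than $2^{-b-1}$. After division by a power of 2 of size polynomial in $k/\alpha$, the approximate losses satisfy Assumptions A and B, with $1/\gamma$ polynomial in $k/\alpha$. Apply Theorem 3. □

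Some smoothness is necessary. To locate the boundary, consider a single constant covariate, with prediction $\phi(\bar y_T)$ and squared error loss. Assume that $\phi:\mathbb R\to\mathbb R$ is continuous and semialgebraic over $\mathbb Q$; that is, its graph is described by finitely many polynomial inequalities with rational coefficients. Ridge regression, the lasso, SCAD and nonnegative least squares, with rational tuning constants, all have this form.

THEOREM 4. *Fix such a $\phi$, and let the data lie in $[-a,a]\cap2^{-L}\mathbb Z$.*

(i) *If $\phi$ is real analytic, then for each fixed $a$,* MCV *is computable with error at most $2^{-b}$ in time $n(L+b+\log n)^{O(1)}$.*

(ii) *Otherwise, for some fixed $a$, the problem is #P-hard, even when $d=n/2$ and $b$ is given in unary.*

In (ii) we read a count from a singularity, as Dyer and Frieze (1988) did for volumes. We use standard facts about such functions. They are locally Hölder continuous and are analytic outside a finite set of algebraic points. On each side of such a point they have a convergent Puiseux expansion with algebraic coefficients.

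PROOF. (i) Bisection evaluates $\phi$ to any precision in polynomial time. Chebyshev interpolation then gives a polynomial of degree $O(b)$ that approximates $\phi$ closely enough on $[-a,a]$. Apply Lemma 1 with system (a) and $v_i=(y_i,y_i^2)$.

(ii) Let $\phi$ fail to be analytic at $u_0$. Stop the two Puiseux expansions at the first exponent $\nu>0$ where they cease to form one power series. This gives

$$\phi(u_0+t)=P(t)+\chi(t)+O(|t|^{\nu'}),\qquad\nu'>\nu,$$

where $P$ is a polynomial of degree less than $\nu$, and $\chi(t)=c_\pm|t|^\nu$ for $\pm t\ge0$ is not a polynomial. By homogeneity, $\chi$ is not a polynomial on the integers either.

Fix an integer $j>\nu$. There is then an integer $i_0$ such that the operator

$$\mathcal D_hf=\sum_{l=0}^j(-1)^l\binom jlf((i_0+l)h)$$

has $c=\mathcal D_1\chi\ne0$. Consequently,

$$\mathcal D_h\phi(u_0+\cdot)=ch^\nu+O(h^{\nu'}). \tag{4.3}$$

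Let $n=2m$. Given integers $a_1,\dots,a_{n-2}$, let $Z$ be the number of subsets of size $m-1$ with sum zero. Computing $Z$ is #P-hard, by reduction from counting subset sum solutions. Indeed, one can fix the cardinality of a solution by adding a large constant to each item, append as many zeros as there are items, and then shift and scale to make the target zero. The count for that cardinality is multiplied by a known binomial coefficient.

Put $S=\sum_{i\le n-2}|a_i|$, $a_{n-1}=0$ and $a_n\in\{S+1,S+2\}$. Define

$$y_i=u_0+m\delta a_i+mt\big(1_{\{i=n-1\}}-1_{\{i=n\}}\big),\qquad|t|\le\delta/2 .$$

Here $\delta$ is a power of 2 of polynomial length, small enough that all the data lie in a fixed neighborhood of $u_0$ where the expansions hold. The overall mean $\bar y$ does not depend on $t$. Since the validation mean is $2\bar y-\bar y_T$,

$$\binom nm\Big(\mathrm{MCV}-\frac1n\sum y_i^2\Big)=\sum_Tg(\bar y_T),\qquad g(u)=\phi(u)^2+(2u-4\bar y)\phi(u). \tag{4.4}$$

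Exactly $Z$ sets contain $n-1$, omit $n$ and have $\sum_Ta_i=0$. For these, $\bar y_T=u_0+t$. For every other set, $\bar y_T$ either does not depend on $t$ or stays at distance at least $\delta/2$ from $u_0$.

Let $\Phi(t)$ be the value of (4.4) with $a_n=S+1$ minus its value with $a_n=S+2$. The two overall means differ by $\delta/2$, so

$$\Phi(t)=2\delta Z\phi(u_0+t)+\Psi(t),\qquad|\Psi^{(j)}(t)|=O(2^n\delta^{-j}).$$

The derivative bound follows from $|\phi^{(l)}(u)|=O(|u-u_0|^{-l})$. By (4.3),

$$\frac{\mathcal D_h\Phi}{2\delta ch^\nu}=Z+O\big(2^nh^{\nu'-\nu}+2^n\delta^{-j-1}h^{j-\nu}\big).$$

The remainder is less than $1/4$ for a suitable $h$ with $\log(1/h)$ polynomial in the input length. Thus $2(j+1)$ values of MCV, to polynomially many digits, determine $Z$. By Hölder continuity, the data may be rounded to polynomially many digits as well. □

**5. Discussion.** It is natural to ask whether random splitting already gives Theorem 1 at ordinary accuracy. Zhang (1993) showed that RLT is within $o_p(n^{-1})$ of MCV when $N/n^2\to\infty$, under assumptions that keep all training Gram matrices well conditioned. Without such assumptions it can fail with one covariate.

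To see this, fix $\lambda$ and put $R=\lceil\log^2n\rceil$ and $\Lambda=n\lceil2/\lambda\rceil^R$. Let $(x_i,y_i)=(\Lambda,0)$ for $i\le R$, and $(x_i,y_i)=(1,1)$ otherwise. If $T$ contains one of the first $R$ observations, then $\mathrm{err}(T)\le1$. If it contains none, then $\mathrm{err}(T)=R\Lambda^2/d$. For large $n$, the latter event has probability between $(\lambda/2)^R$ and $\lambda^R$. Hence $\mathrm{MCV}\ge n$, whereas RLT with any polynomial number of splits is at most 1 with probability tending to one. Theorem 1 evaluates this example in time $n(\log n)^{O(1)}$. The example also shows that the exhaustive criterion can be dominated by rare splits, which a user may or may not want.

The results have limits. The powers of $\ell$ in Theorems 1 and 3 are large, and we do not claim that the algorithms as written compete with RLT on well behaved data. The hard instances of Theorem 2 include rank deficient training sets, although by (2.4) they remain hard for ridge regression with a sufficiently small penalty. Theorem 4(ii) concerns data and answers with many digits; at accuracy $n^{-O(1)}$, random splitting suffices in that bounded setting.

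Finally, for data with $O(\log n)$ digits, Corollary 1 and Theorem 2(iii) place the largest tractable number of covariates between the orders $\log n/\log\log n$ and $\log n$, assuming ETH. We have not closed this gap.
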